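\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\img}{\operatorname{img}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}
\title{On the Distance Bound for the Controllability of Matrix-weighted Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter considers consensus dynamics with a single leader on an undirected network whose edges carry symmetric positive semi-definite $d\times d$ weights. Pan, Shao, Mesbahi, Xi and Li showed that if the network is a tree, and a path of $r$ positive definite edges joins the leader to a farthest node, then the controllable subspace has dimension at least $d(r+1)$. We give a short proof based on the null space of the Laplacian. It computes no nonzero entry of the controllability matrix and uses no product of weights. It also does not need a tree: the bound holds on any graph in which a positive definite path joins the leader to a node at distance $r$. For completeness, we also derive their upper bound from almost equitable partitions and, for partitions with at least two cells, their criterion for uncontrollable inputs. Examples illustrate the results.
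\end{abstract}

\section{Introduction}

How much of a network can be steered from a few of its nodes depends on the interaction graph \cite{tanner,rahmani}. For scalar weights, two kinds of node partitions estimate the dimension of the controllable subspace. Distance partitions bound it from below \cite{zhang11,zhang14}, with refinements for several leaders in \cite{yazicioglu}. Almost equitable partitions bound it from above \cite{zhang14}, and also identify uncontrollable choices of leaders \cite{aguilar}.

Matrix weights allow the components of the agents' states to interact \cite{trinh}. Pan, Shao, Mesbahi, Xi and Li \cite{pan} carried the above results over to this setting. Their lower bound \cite[Theorem~6]{pan}, which we take as their main theorem, concerns trees with a positive definite path from the leader to a farthest node. More recent distance bounds assume that the dynamics split into independent scalar layers \cite[Theorem~3]{zhao}, \cite[Theorem~3]{lan}.

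The proofs of the distance bound known to us \cite{zhang11,yazicioglu,pan,zhao,lan} follow one plan. The nodes are ordered by distance, which puts part of the controllability matrix in triangular form. Each diagonal block is then evaluated through products of weights along shortest paths, and is shown to have full rank. The last step works for positive scalars, which cannot cancel, and for trees, where paths are unique. For matrix weights on other graphs it can fail (Example~\ref{ex:cycle}).

In this letter we replace that plan by one observation: \emph{the controllable subspace gains $d$ dimensions with each power of the Laplacian until it acquires a nonzero null vector, and such a vector cannot vanish at the far end of a positive definite path from the leader.} The ordering of the nodes, the triangular form and the product formula all drop out. The same few lines cover trees, cycles and every other graph. To our knowledge, this proof and the resulting bound for general graphs are new. The properties of the Laplacian that we use are standard \cite{trinh}. Comparing the locality of polynomials in a graph matrix with its constant eigenvector is a classical idea in spectral graph theory \cite{hoffman,chung}.

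Notation and the model are set out in \S II and \S III. The lower bound is proved in \S IV. The other two theorems of \cite{pan} are treated in \S V and \S VI, where the ideas are known ones. Examples follow in \S VII, and \S VIII concludes. No proof below relies on a result from the references.

\section{Preliminaries}

A vector $x\in\R^{dn}$ is viewed as $n$ blocks $x_1,\ldots,x_n\in\R^d$, one for each node of $\V=\{v_1,\ldots,v_n\}$. The column space of a matrix $M$ is $\img(M)$. For $\Q\subseteq\V$, the matrix $\delta_{\Q}\in\R^{dn\times d}$ has $i$th block $I_d$ if $v_i\in\Q$, and $0$ otherwise. Thus $\delta_{\Q}^{\top}x=\sum_{v_i\in\Q}x_i$.

\section{Problem Formulation}

A \emph{matrix-weighted network} $\mathcal{G}$ is a connected undirected graph on $\V$ in which each edge $(v_i,v_j)$ has a symmetric positive semi-definite weight $A_{ij}=A_{ji}\in\R^{d\times d}$. For all other pairs, $A_{ij}=0$. Its Laplacian is the symmetric matrix $L$ given by
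\begin{equation}\label{eq:L}
(Lx)_i=\sum_{j}A_{ij}(x_i-x_j).
\end{equation}
The controlled consensus dynamics are $\dot{x}=-Lx+Bu$, where each block column of $B$ has the form $\delta_{\Q}$. A \emph{single leader} $v_l$ means $B=\delta_{\{v_l\}}$, so that $B^{\top}x=x_l$.

\begin{defn}
The controllable subspace is
\[
\langle L|B\rangle=\img[\,B\;\;LB\;\;\cdots\;\;L^{dn-1}B\,].
\]
The pair $(L,B)$ is controllable if $\langle L|B\rangle=\R^{dn}$.
\end{defn}

By the Cayley--Hamilton theorem, $\langle L|B\rangle$ is the smallest $L$-invariant subspace containing $\img(B)$.

\section{Lower Bound on the Dimension of the Controllable Subspace}

\begin{defn}
A path is \emph{positive definite} if all its edges have positive definite weights. The distance $\dist(v_i,v_j)$ is the least number of edges in a path, positive definite or not, from $v_i$ to $v_j$. The \emph{distance partition} $\pi_D(v_l)=\{\mathcal{C}_0,\ldots,\mathcal{C}_r\}$ consists of the nonempty sets $\mathcal{C}_k$ of nodes at distance $k$ from $v_l$.
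\end{defn}

We use two consequences of \eqref{eq:L}.
\begin{itemize}
\item[(a)] \emph{The blocks of $Lx$ sum to zero}, since the terms $(i,j)$ and $(j,i)$ cancel.
\item[(b)] \emph{If $Lx=0$, then $x$ is constant along positive definite paths}, since each nonnegative term of
\[
x^{\top}Lx=\sum_{i<j}(x_i-x_j)^{\top}A_{ij}(x_i-x_j)
\]
must vanish.
\end{itemize}

\begin{thm}\label{thm:lower}
Let $\mathcal{G}$ be a matrix-weighted network with a single leader $v_l$. If a positive definite path joins $v_l$ to a node $v_w$ with $\dist(v_l,v_w)=r$, then
\[
\dim\langle L|B\rangle\ \ge\ \rank[\,B\;\;LB\;\;\cdots\;\;L^rB\,]\ =\ d(r+1).
\]
\end{thm}

\begin{IEEEproof}
Let $\X_k=\img[\,B\;\cdots\;L^kB\,]$, so that $\dim\X_0=d$. The map
\[
(u,x)\mapsto Bu+Lx
\]
sends $\R^d\times\X_k$ onto $\X_{k+1}$. It suffices to show that it is injective for $k<r$, for then $\dim\X_{k+1}=d+\dim\X_k$.

Suppose that $Bu+Lx=0$. Summing the blocks gives $u=0$ by (a), and so $Lx=0$. Multiplication by $L$ extends the support of a vector only to adjacent nodes, so $x_w=0$ because $k<r$. By (b), $B^{\top}x=x_l=x_w=0$. Thus $x$ is orthogonal to $\img(B)+\img(L)$, a space that contains $x$. Hence $x=0$.
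\end{IEEEproof}

Choosing $v_w$ in the last cell of the distance partition gives \cite[Theorem~6]{pan}, now without the assumption that $\mathcal{G}$ is a tree.

\begin{cor}[Distance partition]
Let $v_l$ be the single leader and $\pi_D(v_l)=\{\mathcal{C}_0,\ldots,\mathcal{C}_r\}$. If a positive definite path joins $v_l$ to a node of $\mathcal{C}_r$, then $\dim\langle L|B\rangle\ge d\,|\pi_D(v_l)|$.
\end{cor}

The special networks of \cite[Corollaries~7--9]{pan} are covered as well.

\begin{cor}[Path network]\label{cor:path}
A path network is controllable from an end node if and only if the path is positive definite.
\end{cor}

\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:lower} with $r=n-1$. For necessity, number the nodes in order from the leader $v_1$, and suppose that $A_{k,k+1}z=0$ with $z\ne0$. Put $x_i=0$ for $i\le k$ and $x_i=z$ for $i>k$. Then $Lx=0$ and $B^{\top}x=0$, so $x\neq0$ is orthogonal to $\langle L|B\rangle$.
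\end{IEEEproof}

\begin{cor}[Cycle network]
In a cycle with a single leader, suppose that a positive definite path joins the leader to a node at distance $\lfloor n/2\rfloor$. Then $\dim\langle L|B\rangle\ge d(\lfloor n/2\rfloor+1)$.
\end{cor}

\begin{cor}[Complete network]\label{cor:complete}
In a complete network with a single leader, suppose that some edge at the leader has a positive definite weight. Then $\dim\langle L|B\rangle\ge2d$.
\end{cor}

The last two corollaries are the cases $r=\lfloor n/2\rfloor$ and $r=1$ of Theorem~\ref{thm:lower}. The bounds stated in \cite{pan} are $dn/2+1$ for even cycles, the same bound as ours for odd cycles, and $d$ for complete networks.

\section{Upper Bound on the Dimension of the Controllable Subspace}

The upper bound \cite[Theorem~13]{pan} follows from the usual invariance argument \cite{cardoso,zhang14,pan}. We include it for completeness and for use in \S VI.

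\begin{defn}
A partition $\pi=\{\V_1,\ldots,\V_s\}$ of $\V$ into nonempty cells is \emph{almost equitable} if, for all $a\ne b$, the matrix $D_{ab}=\sum_{v_j\in\V_b}A_{ij}$ is the same for every $v_i\in\V_a$.
\end{defn}

Let $\W=\img[\,\delta_{\V_1}\;\cdots\;\delta_{\V_s}\,]$. This is the space of vectors that are constant on each cell, and it has dimension $ds$.

\begin{thm}\label{thm:upper}
If $\pi$ is almost equitable, then $\W$ is $L$-invariant. If moreover each block column of $B$ is constant on each cell, then $\langle L|B\rangle\subseteq\W$. In that case $\dim\langle L|B\rangle\le ds$, and $(L,B)$ is uncontrollable when $s<n$.
\end{thm}

\begin{IEEEproof}
Let $x\in\W$ take the value $y_a$ on $\V_a$. For $v_i\in\V_a$, \eqref{eq:L} reads
\[
(Lx)_i=\sum_{b\ne a}D_{ab}(y_a-y_b),
\]
which depends only on $a$. Hence $L\W\subseteq\W$. The hypothesis on $B$ says that $\img(B)\subseteq\W$, and the rest follows.
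\end{IEEEproof}

\section{On Uncontrollable Inputs}

An input that is not constant on the cells is still uncontrollable if it reaches the same fraction of each of two or more cells. This obstruction was found for scalar weights in \cite{aguilar} and for matrix weights in \cite[Theorem~14]{pan}. It can be verified without choosing an eigenvector or a basis.

\begin{thm}\label{thm:input}
Let $\pi$ be almost equitable with $s\ge2$ cells, and let $B=\delta_{\Q}$. Suppose that there is a number $\theta$ with $|\Q\cap\V_a|=\theta|\V_a|$ for all $a$. Then
\[
\dim\langle L|B\rangle\le d(n-s+1)<dn .
\]
\end{thm}

\begin{IEEEproof}
The space $\U=\{x\in\W:\sum_ix_i=0\}$ has dimension $d(s-1)$. It is $L$-invariant by Theorem~\ref{thm:upper} and (a). If $x\in\U$ takes the value $y_a$ on $\V_a$, then
\[
B^{\top}x=\sum_a\theta|\V_a|\,y_a=\theta\sum_ix_i=0 .
\]
So $\U^{\perp}$ contains $\img(B)$, and it is $L$-invariant because $L$ is symmetric. Hence $\langle L|B\rangle\subseteq\U^{\perp}$.
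\end{IEEEproof}

The hypothesis of \cite[Theorem~14]{pan} is the case $\theta=c/g$, where $g=\gcd(|\V_1|,\ldots,|\V_s|)$ and $c$ is an integer with $1\le c\le g-1$. That statement also allows $s=1$, but this case has to be excluded. Indeed, two nodes joined by the weight $I_d$, with a single leader and $\pi=\{\V\}$, satisfy the condition with $g=2$ and $c=1$. By Corollary~\ref{cor:path}, this network is controllable.

\section{Examples}

The first example shows that Theorem~\ref{thm:lower} applies where a diagonal block of the triangular form is singular.

\begin{example}\label{ex:cycle}
Take the cycle $v_1v_2v_3v_4$ with leader $v_1$ and $d=2$. Let $A_{12}=A_{34}=S$ and $A_{23}=A_{41}=T$, where
\[
S=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
T=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.
\]
Both weights are positive definite, and $\mathcal{C}_2=\{v_3\}$. The two shortest paths to $v_3$ partly cancel: the block of $L^2B$ at $v_3$ is
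\[
TS+ST=\begin{bmatrix}0&0\\0&6\end{bmatrix}.
\]
The diagonal blocks of the triangular form of $[\,B\;\;LB\;\;L^2B\,]$ therefore have ranks $2$, $2$ and $1$, and certify only rank $5$. Theorem~\ref{thm:lower} shows that the rank is $6$.
\end{example}

In the second example the lower and upper bounds coincide.

\begin{example}
Take a complete network with $n\ge2$, a single leader $v_l$, and the same positive definite weight on every edge. The partition $\{\{v_l\},\V\setminus\{v_l\}\}$ is almost equitable. Corollary~\ref{cor:complete} and Theorem~\ref{thm:upper} give $\dim\langle L|B\rangle=2d$.
\end{example}

\section{Conclusion}

For undirected networks with symmetric positive semi-definite weights and a single leader, the distance bound follows from the injectivity of the map $(u,x)\mapsto Bu+Lx$. The argument needs only a positive definite path from the leader to a node at the given distance, and is unaffected by cancellation between paths. It does use the symmetry and semi-definiteness of the weights, and we make no claim for directed networks or indefinite weights.

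\end{document}
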